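\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{\bf A Short Proof of Posterior Consistency for\\
Spatial Bregman Clustering via Centroid Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial clustering of complex objects can be carried out by combining an
exponentiated Bregman loss with a spanning-tree prior on partitions of a
$K\times K$ mesh. Bhattacharyya and Sang showed that the resulting generalized
posterior recovers the number of regions and contracts around the true
partition. We give a short, self-contained proof of their theorem under the
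same assumptions and with the same exponential bound. The main step evaluates a
reference partition at the centroids of a competing partition. Blocks on which
the two agree cancel, and a single inequality then covers underfitting, missing
regions, and misplaced boundaries. The proof needs no common refinements, no
enumeration of partitions, and no Laplace approximation. It also yields
contraction of the cluster representatives, and it removes a logarithmic factor
from the rates. The resulting rate $1/K$ for the domain partition cannot in
general be improved on this mesh.
\end{abstract}

\noindent{\it Keywords:} Bregman divergence, generalized Bayes, infill
asymptotics, posterior contraction, uniform spanning tree.

\section{Introduction}\label{sec-intro}

Spatial clustering divides a domain into connected regions with similar
responses. When the responses are distributions, networks, or matrices, a loss
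is often easier to specify than a likelihood. Generalized Bayesian inference
turns such a loss into a posterior \citep{bissiri2016,rigon2023}, and Bregman
losses are convenient because the best representative of a cluster is its mean
\citep{banerjee2005}. Connected regions can be generated by cutting a random
spanning tree \citep{teixeira2019,luo2021}.

\citet{huang2025} placed the spanning tree on a mesh of blocks and proved
partition consistency for Gaussian regression. \citet{bs2026} extended this
theory to Bregman generalized posteriors. Their main result, Theorem~2,
concerns the partition, and their Theorem~3 concerns the representatives.
Related theory has been developed for local feature selection
\citep{huang2026a} and for a different, adaptive prior with a faster rate
\citep{huang2026b}. To our knowledge, the original proof is the only one
available for the Bregman theorem.

That proof sorts the undesirable partitions into four classes and compares each
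partition with a mesh approximation of the truth through their common
refinement. This requires estimates for the purity of the overlap cells, two
bounds on the gain from refining, and three pooling arguments. The resulting
bounds are summed using partition counts from \citet{huang2025}. About twenty
auxiliary statements are involved, in addition to the imported spatial results.

Our contribution is a direct comparison that replaces this analysis. Consider a
candidate with at most the true number of cells. If some true center is far
from all its centroids, it fits a whole region badly. Otherwise its centroids
match the true centers one to one, and we assign these same centroids to the
cells of a reference partition. This can only increase the loss of the
reference. The two losses now have identical terms wherever the partitions
agree, and every mislabelled block away from the true boundary costs the
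candidate a fixed amount per observation. We then sum against the prior, so
partitions never have to be counted.

The other ingredients are known. The blockwise concentration event, the use of
a mesh approximation in the posterior denominator, and the exclusion of surplus
cells by the prior penalty follow \citet{huang2025} and \citet{bs2026}. Summing
against the prior is classical \citep{schwartz1965,ghosal2000}; see
\citet[Proposition~A.8]{papamichalis2026} for a recent use with partitions.
Varying labels while holding centroids fixed is the idea behind the algorithm
of \citet{lloyd1982}, and the link between accurate centers and accurate labels
is familiar from its analysis \citep{kumar2010}. We prove everything we use,
apart from Taylor's formula and Chernoff's inequality.

Section~\ref{sec-method} recalls the model. Section~\ref{sec-theory} states the
assumptions and results, and Section~\ref{sec-conc} concludes. Complete proofs
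are in the Supplementary Material that follows the references.

\section{Methodology}\label{sec-method}

\noindent\textbf{Data and notation.}
The model is that of \citet{bs2026}. The data are pairs $(s_i,X_i)$,
$i=1,\ldots,n$. The location $s_i$ lies in $\mathcal D=[0,1]^2$, and $X_i$
represents the observed object in a real inner-product space $\mathcal V$. We
write $|\cdot|$ for both cardinality and area.

\subsection{Bregman loss and representative prior}

For a convex function $\Phi$ that is differentiable on an open convex set
$\mathcal U\subseteq\mathcal V$, the loss is
\[
D_\Phi(x,\mu)=\Phi(x)-\Phi(\mu)-\langle\nabla\Phi(\mu),x-\mu\rangle\geq0,
\qquad x\in\operatorname{dom}(\Phi),\ \mu\in\mathcal U.
\]
If points $x_i$ with positive weights $\omega_i$ have weighted mean
$\bar x\in\mathcal U$, then
\begin{equation}\label{eq-identity}
\sum_i\omega_iD_\Phi(x_i,\mu)
=\sum_i\omega_iD_\Phi(x_i,\bar x)+\Big(\sum_i\omega_i\Big)D_\Phi(\bar x,\mu),
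\end{equation}
because $D_\Phi(x,\mu)-D_\Phi(x,\bar x)$ is affine in $x$ \citep{banerjee2005}.
Each cell of a partition receives an independent representative from the prior
$Q$ on $\mathcal U$ whose Lebesgue density is proportional to
\[
\exp\big[\langle\chi_0,\nabla\Phi(\mu)\rangle
-\kappa_0\{\langle\nabla\Phi(\mu),\mu\rangle-\Phi(\mu)\}\big].
\]

\subsection{Partition prior and generalized posterior}

Divide $\mathcal D$ into $K^2$ closed square blocks of side $1/K$, and let
$G_K$ be the graph joining blocks with a common side. Draw a uniform spanning
tree of $G_K$. Independently, draw $k\in\{1,\ldots,k_{\max}\}$ with probability
$w_k\propto\lambda_n^k/k!$, and delete a uniformly chosen set of $k-1$ tree
edges. The components are the cells of a partition $\pi=\{D_1,\ldots,D_k\}$.
Its law is $\Pi_K$, with support $\mathfrak P_K$. We write $\pi(B)$ for the
label of the cell containing block $B$, and $\mathcal P(\pi)$ for the partition
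of the sample into the sets $C_j(\pi)=\{i:s_i\in D_j\}$. With learning rate
$\tau$, the generalized posterior given all the data is
\begin{equation}\label{eq-posterior}
\Pi_{\tau,n}(\pi,d\mu_1,\ldots,d\mu_{|\pi|})\propto
\Pi_K(\pi)\prod_{j=1}^{|\pi|}
\exp\Big\{-\tau\sum_{i\in C_j(\pi)}D_\Phi(X_i,\mu_j)\Big\}Q(d\mu_j).
\end{equation}

\section{Posterior Contraction Theory}\label{sec-theory}

\noindent\textbf{Framework and assumptions.}
The truth is a fixed partition $\pi_0=\{D_{1,0},\ldots,D_{k_0,0}\}$ of
$\mathcal D$. Its regions are understood to be closed, so that they meet along
the boundary set $\mathcal B_0=\bigcup_{\ell\ne h}(D_{\ell,0}\cap D_{h,0})$. In
particular, a connected subset of $\mathcal D\setminus\mathcal B_0$ lies in one
region and meets no other. Let $\ell_0(s)$ be the label of the region
containing $s$, with ties resolved by a fixed rule, and let $\mathcal P_0$ be
the partition of the sample by these labels. The law of the data is $P_0$. We
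make the three assumptions of \citet{bs2026}.

\begin{assumption}[Design, regions, and partition prior]\label{as-spatial}
\leavevmode
\begin{enumerate}
\item The $s_i$ are independent with a common density $p_D$ that is bounded
away from zero and infinity on $\mathcal D$.
\item For all small $\nu>0$, the set $\mathcal B_0$ can be covered by at most
$C_{\mathcal B}/\nu$ balls of radius $\nu$. For each $\ell$ there is $c_\ell>0$
such that all $s,s'\in D_{\ell,0}$ are connected within $D_{\ell,0}$ by a path
whose distance from $\mathcal B_0$ is at least
$\min\{\dist(s,\mathcal B_0),\dist(s',\mathcal B_0),c_\ell\}$.
\item Every region has area at least $a_{\min}>0$. With fixed
$0<\alpha_p<\alpha_b$ and $L_n=\log^{1+\alpha_b}(n)$, we have $K^2L_n\asymp n$
and $\log(1/\lambda_n)\asymp n\log^{-\alpha_p}(n)$.
\item The bound $k_{\max}\geq k_0$ is fixed.
\end{enumerate}
\end{assumption}

\begin{assumption}[Geometry and responses]\label{as-response}
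\leavevmode
\begin{enumerate}
\item The dimension $r$ of $\mathcal V$ is fixed and finite. The function
$\Phi$ is proper, closed, strictly convex, and $C^2$ on
$\mathcal U\subseteq\operatorname{int}\operatorname{dom}(\Phi)$. Almost surely
$X_i\in\operatorname{dom}(\Phi)$.
\item $E_0(X_i\mid s_{1:n})=\mu_0(s_i)$, where $\mu_0(s)=\mu_{\ell_0(s),0}$ and
the fixed centers $\mu_{1,0},\ldots,\mu_{k_0,0}\in\mathcal U$ are at mutual
distance at least $\delta_0>0$.
\item For some $\eta,\rho>0$, let $\mathcal K$ be the closed
$\eta$-neighborhood of the convex hull of the centers, and $\mathcal K_\rho$
the closed $\rho$-neighborhood of $\mathcal K$. Then
$\mathcal K_\rho\subset\mathcal U$, the eigenvalues of $\nabla^2\Phi$ on
$\mathcal K_\rho$ lie in $[h_\Phi,\overline h_\Phi]\subset(0,\infty)$, and
\[
\inf\{D_\Phi(u,\mu):u\in\mathcal K,\ \mu\in\mathcal U,\ \|\mu-u\|\geq\rho\}>0.
\]
\item Given $s_{1:n}$, the errors $\xi_i=X_i-\mu_0(s_i)$ are independent. For
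some constants $\sigma_X,b_X>0$, they satisfy
$E_0(e^{t\langle v,\xi_i\rangle}\mid s_{1:n})\leq e^{\sigma_X^2t^2/2}$ whenever
$\|v\|=1$ and $|t|\leq1/b_X$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Representative prior and learning rate]\label{as-prior}
The quantities $\tau\in(0,\infty)$, $\chi_0$, and $\kappa_0$ do not depend on
$n$, and $Q$ is a proper prior.
\end{assumption}

Taking $\sigma_X>0$ loses nothing, since $\sigma_X$ can be increased.
Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that
may change between occurrences but do not depend on $n$, the data, or the
partition. Fix any $\alpha_0>0$ and put
\[
q_n=\lfloor K\log^{\alpha_0}(n)\rfloor,\qquad
\rho_n=\frac{\log^{\alpha_0}(n)}{K},\qquad
\zeta_n=q_nL_n,\qquad
a_n=\log^{-(\alpha_p+\alpha_b)/4}(n).
\]
Writing $x_n\ll y_n$ for $x_n/y_n\to0$, Assumption~\ref{as-spatial}(3) gives
\begin{equation}\label{eq-scales}
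K\log n\ll KL_n\ll\zeta_n\ll na_n^2\ll\log(1/\lambda_n)\ll n,
\qquad \log n\ll L_na_n^2.
\end{equation}

\head{Reference partition.}
Call a block $B$ \emph{deep} if $\dist(B,\mathcal B_0)>2/K$, and \emph{shallow}
otherwise. A deep block meets exactly one true region, whose label we denote by
$\ell_0(B)$. For $|\pi|\leq k_0$, define
\[
d(\pi)=\min\ \#\{B\text{ deep}:\pi(B)\neq\ell_0(B)\},
\]
the minimum being over all ways of giving the cells distinct labels from
$\{1,\ldots,k_0\}$.

\begin{proposition}[Reference partition]\label{prop-reference}
Under Assumption~\ref{as-spatial}, there is $\pi^\circ\in\mathfrak P_K$ with
$|\pi^\circ|=k_0$, $d(\pi^\circ)=0$, and
$\Pi_K(\pi^\circ)\geq w_{k_0}e^{-CK\log n}$.
\end{proposition}

In substance this is due to \citet{huang2025}, and \citet{procaccia2022} obtain
sharper spanning-tree estimates from effective resistances. An elementary edge
exchange is enough here, and we give it in Section~\ref{app-reference}.

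\head{Loss control.}
Let $N_B$ and $\bar X_B$ be the number and the mean of the responses in block
$B$. Let $n_j$ and $u_j$ be the same quantities for cell $j$ of $\pi$, and call
$u=(u_j)$ the centroids of $\pi$. For representatives $\mu=(\mu_j)$, set
\[
H(\pi,\mu)=\sum_BN_BD_\Phi(\bar X_B,\mu_{\pi(B)}),\qquad
H(\pi)=H(\pi,u)\geq0.
\]
When all blocks are occupied and their means lie in $\mathcal U$, applying
\eqref{eq-identity} within each cell gives
\begin{equation}\label{eq-minimum}
H(\pi,\mu)=H(\pi)+\sum_jn_jD_\Phi(u_j,\mu_j)\geq H(\pi).
\end{equation}

\begin{proposition}[Centroid transfer]\label{prop-transfer}
Under Assumptions~\ref{as-spatial} and~\ref{as-response}, there are events
$\mathcal G_n$ with $P_0(\mathcal G_n)\to1$ on which the following hold. Every
block has $cL_n\leq N_B\leq CL_n$ and $\bar X_B\in\mathcal K$. Moreover,
$H(\pi^\circ)\leq Cna_n^2$, and
\begin{equation}\label{eq-transfer}
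H(\pi)-H(\pi^\circ)\geq cL_n\,d(\pi)-CKL_n
\qquad\text{for all }\pi\in\mathfrak P_K\text{ with }|\pi|\leq k_0.
\end{equation}
\end{proposition}

The proof is in Section~\ref{app-transfer}. Estimating the two losses
separately would not give \eqref{eq-transfer}, since the noise in the block
means typically contributes order $K^2\gg KL_n$ to each. Using the same
centroids in both losses cancels this noise exactly on the blocks where the
partitions agree.

\head{Partition contraction.}
For domain partitions $\pi=\{D_j\}$ and $\widetilde\pi=\{\widetilde D_\ell\}$,
the discrepancy of \citet{huang2025} is
\begin{equation}\label{eq-metric}
\epsilon(\pi,\widetilde\pi)
=2-\sum_j\max_\ell|D_j\cap\widetilde D_\ell|
-\sum_\ell\max_j|D_j\cap\widetilde D_\ell|.
\end{equation}
Its sample version $\epsilon_n$ uses cardinality divided by $n$ in place of
area.

The statement of \citet{bs2026} also involves a \emph{comparator}
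$\pi^\star_{0,K}\in\mathfrak P_K$. This partition has cells labelled
$1,\ldots,k_0$, and all but at most $C_{\mathrm{app}}K$ blocks lie inside the
true region bearing their label. We allow any such comparator, including theirs
and $\pi^\circ$. Let $b_{j\ell}$ count the blocks in cell $j$ of $\pi$ and cell
$\ell$ of the comparator, choose $m_\pi(j)\in\arg\max_\ell b_{j\ell}$, and put
$q_K(\pi)=K^2-\sum_jb_{j,m_\pi(j)}$. In their notation, the good class is
\[
\Pi^\star_{5,K}=\{\pi\in\mathfrak P_K:\ |\pi|=k_0,\
m_\pi\text{ is a bijection},\ q_K(\pi)<q_n\}.
\]
For $x>0$, let $\mathcal N(x)$ be the set of $\pi\in\Pi^\star_{5,K}$ satisfying
both $\epsilon(\pi,\pi_0)\leq x$ and
$\epsilon_n\{\mathcal P(\pi),\mathcal P_0\}\leq x$.

\begin{theorem}[Partition contraction]\label{thm-partition}
Let Assumptions~\ref{as-spatial}--\ref{as-prior} hold and fix $\alpha_0>0$.
There are constants $c,M>0$ such that, on events of $P_0$-probability tending
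to one,
\begin{align}
\Pi_{\tau,n}\{\mathcal N(M\rho_n)\}&\geq1-2e^{-c\zeta_n},\label{eq-main}\\
\Pi_{\tau,n}\{\mathcal N(M/K)\}&\geq1-2e^{-cKL_n}.\label{eq-sharp}
\end{align}
\end{theorem}

The proof is in Section~\ref{app-partition}. Inequality \eqref{eq-main}
contains all four assertions of Theorem~2 of \citet{bs2026}, namely those on
the good class, the number of regions, $\epsilon$, and $\epsilon_n$. Inequality
\eqref{eq-sharp} removes the factor $\log^{\alpha_0}(n)$ from the rate. No
smaller order is possible for $\epsilon$ in general. If the true regions are
the two triangles on either side of a diagonal, then half of each of the $K$
diagonal blocks is lost in the first sum of \eqref{eq-metric}. Every mesh
partition then has $\epsilon(\pi,\pi_0)\geq1/(2K)$.

\head{Representative and field contraction.}
A posterior draw defines, up to a null set, the field $\mu_\pi(s)=\mu_j$ for
$s\in D_j$.

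\begin{theorem}[Representatives and fields]\label{thm-field}
Let Assumptions~\ref{as-spatial}--\ref{as-prior} hold and fix $\alpha_0>0$.
There are constants $c,C,M>0$ such that, on events of $P_0$-probability tending
to one, the posterior gives mass at least $1-Ce^{-cL_n}$ to draws for which
$\pi\in\Pi^\star_{5,K}$ and each of
\[
\max_j\|\mu_j-\mu_{m_\pi(j),0}\|,\qquad
\int_{\mathcal D}\|\mu_\pi-\mu_0\|^2p_D\,ds,\qquad
\int_{\mathcal D}D_\Phi(\mu_0,\mu_\pi)\,p_D\,ds
\]
is at most $M/K$.
\end{theorem}

The proof is in Section~\ref{app-field}. Since $1/K\leq\rho_n$, this implies
Theorem~3 of \citet{bs2026}, which bounds the same three quantities by $\rho_n$
times arbitrary divergent sequences.

\section{Conclusion}\label{sec-conc}

Consistency of spatial Bregman clustering follows from a prior-mass bound for
one partition and the loss inequality \eqref{eq-transfer}. The argument uses
the tree prior only through Proposition~\ref{prop-reference} and the weights
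$w_k$. It uses $Q$ only through a positive lower bound for its density on
$\mathcal K_\rho$, so conjugacy plays no role. The events in the proofs do not
involve $\tau$, and the constants are uniform over $\tau$ in compact subsets of
$(0,\infty)$. Both theorems therefore also hold for a data-dependent learning
rate that converges in probability to a positive constant. We have not treated
a growing number of regions or shrinking separation, which \citet{huang2025}
allow in the Gaussian setting.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Proposition~\ref{prop-reference}}\label{app-reference}

Cover $\mathcal B_0$ by at most $C_{\mathcal B}K$ balls of radius $1/K$. Each
shallow block is within $3/K$ of one of their centers, and only a bounded
number of blocks are that close to a given point. Each true region has area at
least $a_{\min}$ and is covered by its own deep blocks together with the
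shallow blocks. Hence, for every $\ell$,
\begin{equation}\label{eq-counts}
\#\{B\text{ shallow}\}\leq CK,\qquad
\#\{B\text{ deep}:\ell_0(B)=\ell\}\geq a_{\min}K^2/2.
\end{equation}

\step{Construction.}
For each $\ell$, join the center of one deep block of $D_{\ell,0}$ to the
centers of all its other deep blocks by the paths of
Assumption~\ref{as-spatial}(2). Once $2/K<c_\ell$, these paths are at distance
more than $2/K$ from $\mathcal B_0$. Let $S_\ell$ be the set of blocks that
they meet. Blocks have diameter less than $2/K$, so those in $S_\ell$ avoid
$\mathcal B_0$ and meet no true region other than $D_{\ell,0}$. The sets
$S_\ell$ are therefore disjoint. Each is connected in $G_K$, because the union
of its paths is connected and the closed blocks containing any given point form
a connected subgraph.

As long as some block is unassigned, one such block is adjacent to some
$S_\ell$, and we add it to that set. This ends with a partition $\pi^\circ$
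into $k_0$ connected cells such that $\pi^\circ(B)=\ell_0(B)$ for every deep
$B$. We keep this labelling of $\pi^\circ$ from now on.

\step{Prior mass.}
Let $b$ be the number of edges of $G_K$ between different cells of $\pi^\circ$.
Adjacent deep blocks have the same true label, so each such edge has a shallow
endpoint, and $b\leq CK$.

Given a spanning tree $T$, remove its edges between different cells. Extend the
remaining forest to a spanning tree of each cell, and join these by $k_0-1$
edges to obtain a spanning tree $T'$ of $G_K$. Cutting those $k_0-1$ edges of
$T'$ produces $\pi^\circ$. The two trees have equally many edges and
$|T\setminus T'|\leq b$, so $|T\triangle T'|\leq2b$. Since $G_K$ has fewer than
$2K^2$ edges, each $T'$ arises from at most $(2K^2)^{2b}$ trees $T$. Thus a
fraction at least $(2K^2)^{-2b}$ of all spanning trees can be cut into
$\pi^\circ$, and
\[
\Pi_K(\pi^\circ)\geq w_{k_0}\binom{K^2-1}{k_0-1}^{-1}(2K^2)^{-2b}
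\geq w_{k_0}e^{-CK\log n}.\tag*{$\square$}
\]

\section{Proof of Proposition~\ref{prop-transfer}}\label{app-transfer}

\noindent\emph{The event.}
We ignore the null event that a location falls on a side of a block. For a
nonempty index set $I$ determined by the locations, let $\bar\xi_I$ be the mean
of the errors over $I$. Chernoff's inequality in each of $r$ orthonormal
directions, with $t=\pm a/(\sqrt r\,\sigma_X^2)$, gives
\begin{equation}\label{eq-chernoff}
P_0(\|\bar\xi_I\|>a\mid s_{1:n})\leq2r\exp\{-|I|a^2/(2r\sigma_X^2)\},
\qquad0<a\leq\sigma_X^2/b_X.
\end{equation}
Let $\mathcal G_n$ be the event that, in every block $B$, the count $N_B$ is
within a factor of two of its expectation and the mean error has norm at most
$a_n$. Each $N_B$ is binomial with mean of order $L_n$. The binomial Chernoff
bound, \eqref{eq-chernoff}, and \eqref{eq-scales} give
$P_0(\mathcal G_n^c)\leq CK^2e^{-cL_na_n^2}\to0$.

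Work on $\mathcal G_n$. Every block mean is within $a_n\leq\eta$ of the convex
hull of the true centers. Hence all block means, and the centroids of every
partition, lie in the convex set $\mathcal K$. Also,
\begin{equation}\label{eq-deep}
\|\bar X_B-\mu_{\ell_0(B),0}\|\leq a_n\qquad\text{for deep }B.
\end{equation}
Taylor's formula on the compact convex set $\mathcal K_\rho$ gives
\begin{equation}\label{eq-quadratic}
\tfrac12h_\Phi\|x-y\|^2\leq D_\Phi(x,y)
\leq\tfrac12\overline h_\Phi\|x-y\|^2\leq C,
\qquad x,y\in\mathcal K_\rho.
\end{equation}
By \eqref{eq-minimum}, we may bound $H(\pi^\circ)$ by using the true centers as
representatives. The deep blocks then contribute at most $Cna_n^2$ and the
shallow blocks at most $CKL_n$. Thus $H(\pi^\circ)\leq Cna_n^2$.

It remains to prove \eqref{eq-transfer}. Fix $\delta\in(0,\delta_0/4)$ so small
that
\[
\gamma=\tfrac12h_\Phi(\delta_0-3\delta)^2
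-\tfrac12\overline h_\Phi(3\delta)^2>0,
\]
and take $n$ large enough that $a_n\leq\delta$. Let $|\pi|\leq k_0$, with
centroids $u$.

\step{Case 1: some $\mu_{\ell,0}$ is farther than $2\delta$ from every
centroid.}
By \eqref{eq-deep}, every deep block of $D_{\ell,0}$ has
$\|\bar X_B-u_{\pi(B)}\|\geq\delta$. Then \eqref{eq-counts} and
\eqref{eq-quadratic} give $H(\pi)\geq cK^2L_n$. Since $H(\pi^\circ)=o(K^2L_n)$
and $d(\pi)\leq K^2$, inequality \eqref{eq-transfer} follows.

\step{Case 2: every $\mu_{\ell,0}$ is within $2\delta$ of a centroid.}
No centroid is that close to two true centers, because $4\delta<\delta_0$.
Hence $|\pi|=k_0$, and we can label the cells so that
$\|u_\ell-\mu_{\ell,0}\|\leq2\delta$ for all $\ell$. Use these centroids as
representatives for $\pi^\circ$. By \eqref{eq-minimum},
$H(\pi^\circ)\leq H(\pi^\circ,u)$, so
\[
H(\pi)-H(\pi^\circ)\geq
\sum_BN_B\big\{D_\Phi(\bar X_B,u_{\pi(B)})
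-D_\Phi(\bar X_B,u_{\pi^\circ(B)})\big\}.
\]
For a deep block with $\pi(B)=\ell_0(B)$, the term in braces is zero. For a
deep block with $\pi(B)\ne\ell_0(B)$, we have
$\|\bar X_B-u_{\pi(B)}\|\geq\delta_0-3\delta$ and
$\|\bar X_B-u_{\pi^\circ(B)}\|\leq3\delta$, so the term is at least $\gamma$.
There are at least $d(\pi)$ such blocks. For each of the at most $CK$ shallow
blocks, the term is at least $-C$. Since $N_B\asymp L_n$, this proves
\eqref{eq-transfer}.\hfill$\square$

\section{Proof of Theorem~\ref{thm-partition}}\label{app-partition}

\noindent\emph{A bound for any set of partitions.}
Work on $\mathcal G_n$. By \eqref{eq-identity} within each block, the total
loss in \eqref{eq-posterior} is $H(\pi,\mu)$ plus a finite term that does not
depend on $(\pi,\mu)$. Using \eqref{eq-minimum} and integrating out $\mu$ gives
\[
\Pi_{\tau,n}(\pi)\propto\Pi_K(\pi)e^{-\tau H(\pi)}\prod_jJ_j(\pi),\qquad
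J_j(\pi)=\int_{\mathcal U} e^{-\tau n_jD_\Phi(u_j,v)}Q(dv).
\]
The density of $Q$ is continuous and positive, hence bounded below on
$\mathcal K_\rho$. On the ball of radius $n^{-1/2}$ about $u_j$, the integrand
is at least $e^{-\tau\overline h_\Phi/2}$ by \eqref{eq-quadratic}. Therefore
\begin{equation}\label{eq-J}
cn^{-r/2}\leq J_j(\pi)\leq1.
\end{equation}
Keep only $\pi^\circ$ in the normalizing sum and apply
Proposition~\ref{prop-reference}. For every nonempty
$\mathcal A\subseteq\mathfrak P_K$,
\begin{equation}\label{eq-set}
\Pi_{\tau,n}(\mathcal A)\leq\frac{\Pi_K(\mathcal A)}{w_{k_0}}
\exp\Big[CK\log n-\tau\min_{\pi\in\mathcal A}\{H(\pi)-H(\pi^\circ)\}\Big].
\end{equation}

\step{Concentration of $d(\pi)$.}
We apply \eqref{eq-set} to three sets, using Proposition~\ref{prop-transfer}
and \eqref{eq-scales}. An empty set needs no bound.
\begin{itemize}
\item For $\{|\pi|>k_0\}$, the prior ratio is at most $k_{\max}\lambda_n$.
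Since $H(\pi)\geq0$, the posterior mass is at most
$k_{\max}\lambda_ne^{Cna_n^2}=o(e^{-\zeta_n})$.
\item For $\{|\pi|<k_0\}$, the prior ratio is at most
$C\lambda_n^{-k_0}=e^{o(n)}$. Every labelling leaves a label unused, so
$d(\pi)\geq a_{\min}K^2/2$ by \eqref{eq-counts}. By \eqref{eq-transfer}, the
mass is at most $e^{-cn}=o(e^{-\zeta_n})$.
\item For $\{|\pi|=k_0,\ d(\pi)>t\}$, the prior ratio is at most one. By
\eqref{eq-transfer}, the mass is at most $e^{CKL_n-ctL_n}$.
\end{itemize}
Consequently there is a constant $A\geq1$ such that
\begin{equation}\label{eq-tail}
\Pi_{\tau,n}\{|\pi|=k_0,\ d(\pi)\leq t\}\geq1-2e^{-ctL_n},
\qquad AK\leq t\leq q_n/2.
\end{equation}

\step{From $d(\pi)$ to the stated discrepancies.}
Let $t$ be in this range, let $|\pi|=k_0$ and $d(\pi)\leq t$, and use a
labelling that attains $d(\pi)$. Call a block \emph{correct} if it is deep and
$\pi(B)=\ell_0(B)$. At most $t+CK\leq Ct$ blocks are incorrect. They have total
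area at most $Ct/K^2$ and contain at most $CtL_n\leq Cnt/K^2$ observations.
Bounding each maximum in \eqref{eq-metric} below by the term with $j=\ell$
gives
\[
\epsilon(\pi,\pi_0)\leq Ct/K^2,\qquad
\epsilon_n\{\mathcal P(\pi),\mathcal P_0\}\leq Ct/K^2.
\]
All but at most $C_{\mathrm{app}}K$ correct blocks have the same label under
$\pi$ and under the comparator. Since $K\ll q_n\ll K^2$, it follows from
\eqref{eq-counts} that
\[
\sum_{j\neq\ell}b_{j\ell}\leq t+CK<q_n<a_{\min}K^2/2-t-CK\leq\min_jb_{jj}.
\]
Thus $m_\pi$ is the identity and $q_K(\pi)<q_n$, so
$\pi\in\mathcal N(Ct/K^2)$. Taking $t=q_n/2$ in \eqref{eq-tail} proves
\eqref{eq-main}, and taking $t=AK$ proves \eqref{eq-sharp}.\hfill$\square$

\section{Proof of Theorem~\ref{thm-field}}\label{app-field}

Let $I_\ell$ index the observations in the deep blocks of $D_{\ell,0}$. When
all $N_B\geq cL_n$, we have $|I_\ell|\geq cn$ by \eqref{eq-counts}. Since
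$n/K^2\asymp L_n\to\infty$, inequality \eqref{eq-chernoff} shows that
$\max_\ell\|\bar\xi_{I_\ell}\|\leq1/K$ with probability tending to one. Work on
the intersection of this event with $\mathcal G_n$. By \eqref{eq-tail}, it is
enough to consider partitions with $|\pi|=k_0$ and $d(\pi)\leq AK$. Label them
as in Section~\ref{app-partition}, so that $\pi\in\Pi^\star_{5,K}$ and $m_\pi$
is the identity.

The sets $C_j(\pi)$ and $I_j$ differ only by whole incorrect blocks. There are
at most $CK$ of these, and each has $N_B\leq CL_n$ and
$\|\bar X_B-\mu_{j,0}\|\leq C$. Hence $n_j\geq cn$ and
\[
n_j\|u_j-\mu_{j,0}\|\leq|I_j|\,\|\bar\xi_{I_j}\|+CKL_n\leq Cn/K.
\]

Given $\pi$, the posterior law of $\mu_j$ is
$J_j(\pi)^{-1}e^{-\tau n_jD_\Phi(u_j,v)}Q(dv)$. If $\|v-u_j\|>1/K$, then
$D_\Phi(u_j,v)\geq c/K^2$. This follows from \eqref{eq-quadratic} when
$\|v-u_j\|\leq\rho$ and from Assumption~\ref{as-response}(3) otherwise. By
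\eqref{eq-J},
\[
\Pi_{\tau,n}(\|\mu_j-u_j\|>1/K\mid\pi)
\leq Cn^{r/2}e^{-cn/K^2}\leq Ce^{-cL_n}.
\]
Outside a set of posterior mass $Ce^{-cL_n}$, we therefore have
$\max_j\|\mu_j-\mu_{j,0}\|\leq C/K$, and in particular every $\mu_j$ lies in
$\mathcal K$. By \eqref{eq-quadratic}, both $\|\mu_\pi-\mu_0\|^2$ and
$D_\Phi(\mu_0,\mu_\pi)$ are then at most $C/K^2$ on the correct blocks. They
are at most $C$ on the incorrect blocks, whose total area is at most $C/K$.
Since $p_D$ is bounded, both integrals are at most $C/K$.\hfill$\square$

\end{document}
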